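\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{theorem}[proposition]{Theorem}

\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathbb{F}_2}
\DeclareMathOperator{\Exp}{\mathbf{E}}
\DeclareMathOperator{\VC}{VC}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\name}{name}

\begin{document}

\title{The exponential value of unlabeled data\\ in learning monotone functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Golovnev, P\'al and Sz\"or\'enyi found distributions on $\{0,1\}^n$ under which
projections are learnable from $O(1)$ labeled examples when the distribution is
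known, but need $\Omega(\log n)$ examples when it is not. We show that for
monotone functions the same separation is $O(1)$ against $2^{\Omega(n)}$. The
largest multiplicative gap for this class lies between
$2^{n-O(\sqrt{n\log n})}$ and $2^{n-\Omega(\sqrt n)}$. No class on this domain
has a gap larger than $O(2^n)$.

We also extend the theorem on projections to a lower bound for every concept
class, in terms of a new combinatorial dimension. The bound is tight for
projections, for monotone DNF formulas over a wide range of sizes, and for the
multiple-instance version of any class with bags of sufficiently large constant
size.
\end{abstract}

\section{Introduction}
\label{section:introduction}

Two basic bounds describe how many labeled examples suffice to learn a class $C$
with accuracy $\epsilon$ and confidence $1-\delta$. The bound of
Hanneke~\cite{Hanneke} is $O((d+\log(1/\delta))/\epsilon)$, where $d$ is the
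Vapnik-Chervonenkis dimension, and one algorithm attains it under all
distributions. The bound of Benedek and Itai~\cite{BI} has, in place of $d$, the
logarithm of the size of an $\frac\epsilon2$-cover of $C$. It can be far smaller,
but the algorithm has to be told the distribution of the unlabeled data. The
\emph{gap} of $C$ is the factor in the number of labels that an algorithm must
lose, on some distribution, by not being told. It measures what an unlimited
supply of unlabeled data is worth.

With accuracy and confidence fixed, the gap is $O(d)$~\cite{DSS}. Golovnev, P\'al
and Sz\"or\'enyi~\cite{GPS} proved that it is $\Theta(\log n)$ for projections
over $\{0,1\}^n$, and that it is constant for the class of all functions. They
asked for the gap of larger classes, and for parameters other than $d$ that
control it.

Our main result concerns the class $M_n$ of monotone functions on $\{0,1\}^n$.
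This class contains the projections, and its Vapnik-Chervonenkis dimension is
within a factor $O(\sqrt n)$ of that of all functions. We construct distributions
under which $O(1)$ labels suffice to learn \emph{every} monotone function if the
distribution is known, while $2^{\Omega(n)}$ labels are needed to do noticeably
better than guessing if it is not. The ratio grows further when the informed
algorithm is allowed more labels, and we prove that
\begin{equation}
\label{equation:main}
2^{\,n-O(\sqrt{n\log n})} \;\le\; \gap(M_n) \;\le\; 2^{\,n-\Omega(\sqrt n)} \; .
\end{equation}
The lower bound holds even if the uninformed algorithm may have any constant
error below $1/2$. In the upper bound its error is $20\epsilon$, against
$\epsilon$ for the informed one. So the gap of $M_n$ has the largest exponential
rate possible on this domain, and yet it is smaller than the dimension by a
superpolynomial factor in $n$.

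We also identify a property of projections that accounts for their gap. We define
the \emph{$r$-pooling dimension} $\VC_r(C)$, which for $r=1$ is the
Vapnik-Chervonenkis dimension. For a constant $r=r(\epsilon)$ we prove that every
class $C$ has a separation of $O(1)$ labels against $\Omega(\VC_r(C))$ labels.
For projections this is the separation of~\cite{GPS}, now with error close to
$1/2$ and failure probability close to $1$. (Our constants depend on $\epsilon$
much worse than theirs.) Table~\ref{table:results} lists other consequences.

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\hline
Class & Dimension & Gap & Source \\
\hline
Projections & $\lfloor\log_2 n\rfloor$ & $\Theta(\log n)$ & \cite{GPS} \\
All functions & $2^n$ & $O(1)$ & \cite{GPS} \\
Any class $C$ & $\VC(C)$ & $\Omega(\VC_r(C))$ & Theorem~\ref{theorem:pool} \\
Any class $C'$, on bags of size $r$ & $\Theta(\VC(C'))$ & $\Theta(\VC(C'))$ & Corollary~\ref{corollary:tight} \\
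Monotone $s$-term DNF & $\Theta(sn)$ & $\Theta(sn)$ & Corollary~\ref{corollary:tight} \\
Monotone functions & $\Theta(2^n/\sqrt n)$ & $2^{n-\widetilde\Theta(\sqrt n)}$ & Theorems~\ref{theorem:monotone}, \ref{theorem:upper} \\
\hline
\end{tabular}
\caption{\small Gaps for fixed accuracy and confidence. The row for DNF formulas
assumes $r\le s\le 2^{n/(4r)}$.}
\label{table:results}
\end{table}

Section~\ref{section:related-work} discusses earlier work and the ideas we borrow.
Section~\ref{section:preliminaries} fixes the definitions and proves the
proposition behind both separations. Section~\ref{section:pooled} treats the
pooling dimension. The two halves of \eqref{equation:main} are proved in
Sections~\ref{section:monotone} and~\ref{section:upper}.
Appendix~\ref{section:graph} constructs a random graph used in
Section~\ref{section:monotone}.

\section{Related work}
\label{section:related-work}

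Dudley, Kulkarni, Richardson and Zeitouni~\cite{DKRZ} showed that a family of
distributions can have uniformly small covers and still admit no single learning
algorithm. Ben-David, Lu and P\'al~\cite{BLP} introduced the comparison of the
two sample complexities as a model of semi-supervised learning. Darnst\"adt,
Simon and Sz\"or\'enyi~\cite{DSS} bounded the gap in terms of the dimension and
showed that it is unbounded for projections. The closest result to ours is its
quantitative form in~\cite{GPS}. For a family of product distributions with a
$2\epsilon$-cover of size two, it gives a lower bound of
$\ln n/(3\ln(1/\epsilon))$ examples at error $1/16$ and failure probability
$1/16$.

Later work has mostly changed the question. G\"opfert et al.~\cite{Gopfert} study
learning rates. Hopkins, Kane, Lovett and Mahajan~\cite{HKLM} relate learning
under a family of distributions to density estimation. Dughmi and
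Pour~\cite{DP1,DP2} compete only with guarantees that can be certified from
unlabeled data, and show that the loss is then essentially quadratic. The
separating classes in these papers are variants of projections or are built for
the purpose. For monotone functions, Rubinfeld and Vasilyan~\cite{RV} prove a
$2^{\Omega(n)}$ lower bound for agnostic learners that must also test that the
distribution is uniform. That bound does not concern the gap, whose definition
involves neither noise nor testing. We know of no earlier nontrivial bound on the
gap of $M_n$.

Several of our tools come from elsewhere. The proof of
Lemma~\ref{lemma:pool-cover} adapts the argument of Bollob\'as and
Thomason~\cite{BT} that monotone properties have thresholds. Fox~\cite{Fox}
stacked expanders to obtain sparse partial orders with no two large incomparable
sets. The order in Section~\ref{section:monotone} follows this idea, with a graph
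whose edges are short in the Hamming metric. We sample its generators as Alon and
Roichman do~\cite{AR}, and we analyze it by low-degree approximation, which
Bshouty and Tamon~\cite{BshoutyTamon} used for monotone functions under the
uniform distribution. That orders of bounded degree embed in few dimensions goes
back at least to F\"uredi and Kahn~\cite{FK}.

Blais, H{\aa}stad, Servedio and Tan~\cite{BHST} approximate monotone functions
under the uniform distribution by DNF formulas of size $2^{n-\Omega(\sqrt n)}$.
Lemma~\ref{lemma:dnf} is a statement of this kind for every distribution under
which $M_n$ is easy to learn. Its proof uses Talagrand's random
DNF~\cite{Talagrand} and the sets of points that satisfy exactly one term, a
device from lower bounds for monotonicity testing~\cite{BB,CWX}.

\section{Preliminaries}
\label{section:preliminaries}

Domains $\X$ are finite, and a concept class is a set $C\subseteq\{0,1\}^\X$. Its
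Vapnik-Chervonenkis dimension is $\VC(C)$. We write $[n]=\{1,\dots,n\}$. For a
binary string $x$, the weight $|x|$ is its number of ones and $\bar x$ is its
complement. Strings are ordered coordinatewise, and we identify a string with its
set of ones. A function $c$ is \emph{monotone} if $x\le y$ implies
$c(x)\le c(y)$. The function \emph{generated} by $Y\subseteq\{0,1\}^n$ equals $1$
at $x$ if and only if $y\le x$ for some $y\in Y$. It is a monotone DNF with $|Y|$
terms.

For a distribution $P$ let $d_P(f,g)=\Pr_{X\sim P}[f(X)\ne g(X)]$. An
\emph{$\epsilon$-cover} of $C$ is a subset of $C$ that has a member within
distance $\epsilon$ of each concept. An algorithm $A$ maps a labeled sample $T$
to an arbitrary function $A(T):\X\to\{0,1\}$. (Our lower bounds extend to
randomized algorithms by conditioning on the coins.) The sample consists of $m$
independent draws from $P$, labeled by a target $c\in C$. Let
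$m(A,C,P,\epsilon,\delta)$ be the least $m_0\ge1$ such that
\[
\Pr[d_P(c,A(T))\le\epsilon]\ge1-\delta
\qquad\text{for all $m\ge m_0$ and all $c\in C$.}
\]
Knowing $P$ amounts to choosing the algorithm after $P$, so we put
\[
m^*(C,P,\epsilon,\delta)=\min_A m(A,C,P,\epsilon,\delta),
\qquad
\gap(C)=\inf_A\,\sup_P\,
\frac{m(A,C,P,\epsilon',\delta)}{m^*(C,P,\epsilon,\delta)} \; .
\]
Here $0<\epsilon\le\epsilon'<\frac12$ and $0<\delta<1$ are fixed. Constants in
asymptotic notation depend on these three numbers only. Hanneke's bound and
$m^*\ge1$ give $\gap(C)=O(\VC(C))$ whenever $\VC(C)\ge1$. Throughout the paper,
\[
L=\lceil 20/\epsilon\rceil \; .
\]

We use two known theorems. The constant in the second is taken from
\cite[Appendix B]{GPS}.

\begin{theorem}[Hoeffding and Chernoff bounds]
Let $Y$ be a sum of independent random variables, the $i$-th of which lies in an
interval of length $a_i$. For $t\ge0$, each of the events $Y\ge\Exp Y+t$ and
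$Y\le\Exp Y-t$ has probability at most $\exp(-2t^2/\sum_i a_i^2)$. If the summands
take values in $\{0,1\}$, then $\Pr[Y\le\frac12\Exp Y]\le\exp(-\frac18\Exp Y)$.
\end{theorem}

\begin{theorem}[Benedek-Itai~\cite{BI}]
\label{theorem:benedek-itai}
If $C$ has an $\frac\epsilon2$-cover of size $N$ under $P$, then
$m^*(C,P,\epsilon,\delta)\le\lceil48\ln(N/\delta)/\epsilon\rceil$.
\end{theorem}

Both of our hard families have the following form. Let $K$ be a finite set, and
let $\omega$ be a random variable with finitely many values, each of which
determines a set $K_\omega\subseteq K$. For $z\in\{0,1\}^K$ write $z^1=z$ and
$z^0=\bar z$. Suppose that points $x(\omega,z)\in\X$ satisfy two conditions.
\begin{itemize}
\item[(H1)] The point $x(\omega,z)$ depends on $z$ only through the bits indexed
by $K_\omega$.
\item[(H2)] For each $z$ there is $c_z\in C$ with $c_z(x(\omega,z^b))=b$ for all
$\omega$ and both $b\in\{0,1\}$.
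\end{itemize}
Let $P_z$ be the distribution of $x(\omega,z^b)$, where $b$ is a uniform bit
independent of $\omega$. The \emph{overlap} of the family is
$\kappa=\Pr[K_\omega\cap K_{\omega'}\ne\emptyset]$, where $\omega'$ is an
independent copy of $\omega$.

\begin{proposition}[Hidden bits]
\label{proposition:hidden}
Assume (H1) and (H2). For every algorithm $A$, sample size $m$ and $\gamma>0$
there is $z$ such that, with distribution $P_z$ and target $c_z$,
\[
\Pr\left[d_{P_z}(c_z,A(T))\le\tfrac12-\gamma\right]\le\frac{(m+1)\kappa}{4\gamma^2} \; .
\]
Consequently,
$\max_z m(A,C,P_z,\epsilon',\delta)\ge(1-\delta)(1-2\epsilon')^2/(2\kappa)$.
\end{proposition}

\begin{proof}
Draw $z$ uniformly. Draw independent pairs $(\omega_i,b_i)$ for $i\in[m+2]$, and
let $X_i=x(\omega_i,z^{b_i})$. By (H2) the label of $X_i$ is $b_i$. Let $h$ be the
output of $A$ on the first $m$ examples, and let $\xi_i=(-1)^{h(X_i)+b_i}$. Given
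$z$ and those examples, $\xi_{m+1}$ and $\xi_{m+2}$ are independent with mean
$1-2d_{P_z}(c_z,h)$. Hence
\[
\Exp\left[(1-2d_{P_z}(c_z,h))^2\right]=\Exp[\xi_{m+1}\xi_{m+2}] \; .
\]
Except with probability at most $(m+1)\kappa$, the set $K_{\omega_{m+2}}$ meets
none of the other sets $K_{\omega_i}$. Fix $\omega_1,\dots,\omega_{m+2}$ with this
property. Flip $b_{m+2}$ together with the bits of $z$ in $K_{\omega_{m+2}}$. This
preserves the uniform distribution of $(z,b_1,\dots,b_{m+2})$, and by (H1) it
changes no $X_i$. So it preserves $h$ and $\xi_{m+1}$ and negates $\xi_{m+2}$, and
the conditional expectation of $\xi_{m+1}\xi_{m+2}$ is zero. The displayed
expectation is therefore at most $(m+1)\kappa$. Markov's inequality gives the
first claim on average over $z$, and thus for some $z$.

For the second claim, let $m$ be the maximum, which we may assume is finite, and
take $\gamma=\frac12-\epsilon'$. We get
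$1-\delta\le(m+1)\kappa/(1-2\epsilon')^2$, and $m+1\le2m$.
\end{proof}

\section{Pooled classes}
\label{section:pooled}

An \emph{$r$-pool} over $[d]$ is a function $B$ from a non-empty subset of $[r]$
to $[d]$. We write $B\subseteq B'$ if $B'$ extends $B$. The \emph{$r$-pooling
dimension} $\VC_r(C)$ is the largest $d$ for which each $r$-pool $B$ over $[d]$
can be assigned a point $x_B\in\X$ so that the following hold.
\begin{itemize}
\item[(P1)] If $B\subseteq B'$, then $c(x_B)\le c(x_{B'})$ for every $c\in C$.
\item[(P2)] For every $S\subseteq[d]$ there is $c\in C$ such that $c(x_B)=1$
whenever all values of $B$ lie in $S$, and $c(x_B)=0$ whenever none does.
\end{itemize}
Clearly $\VC(C)=\VC_1(C)\ge\VC_2(C)\ge\cdots$.

Given a class $C'$, its \emph{multiple-instance version} has as its domain the
non-empty sets (bags) of at most $r$ points. Each $c\in C'$ labels a bag by the
maximum of $c$ over the bag.

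\begin{proposition}
\label{proposition:examples}
Let $r\ge2$.
\begin{enumerate}
\item Projections over $\{0,1\}^n$ have $r$-pooling dimension
$\lfloor\log_2n\rfloor$.
\item The multiple-instance version of $C'$ has $r$-pooling dimension at least
$\VC(C')$.
\item Let $C'\subseteq M_{n'}$ and $C\subseteq M_n$ with $n\ge rn'$. Fix disjoint
blocks $x^{(1)},\dots,x^{(r)}$ of $n'$ variables. If
$c(x^{(1)})\vee\dots\vee c(x^{(r)})$ belongs to $C$ for every $c\in C'$, then
$\VC_r(C)\ge\VC(C')$.
\item If $r\le s\le2^{n/(4r)}$, then monotone DNF formulas with at most $s$ terms
over $\{0,1\}^n$ have $r$-pooling dimension at least $sn/(8r^2)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Projections have Vapnik-Chervonenkis dimension $d=\lfloor\log_2n\rfloor$; see
\cite{GPS}. Take shattered points $a_1,\dots,a_d$ and put
$x_B=\bigvee_j a_{B(j)}$. For part 2, take points $a_1,\dots,a_d$ shattered by $C'$
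and let $x_B$ be the bag of all $a_{B(j)}$. In both cases
$c(x_B)=\max_j c(a_{B(j)})$, which gives (P1) and (P2).

For part 3, again take points shattered by $C'$. Let the $j$-th block of $x_B$ be
$a_{B(j)}$ if $B(j)$ is defined, and set all other variables to zero. Then (P1)
holds because $C\subseteq M_n$. Given $S$, choose $c\in C'$ with $c(a_u)=1$
exactly for $u\in S$. If $S\ne[d]$, then $c(0)=0$ by monotonicity. So the OR of
$r$ copies of $c$ satisfies (P2).

For part 4, let $p=\lfloor n/(4r)\rfloor\ge1$ and
$s'=\lfloor s/r\rfloor\le2^p$. Choose $s'$ strings $\sigma\in\{0,1\}^p$, and let
$e_1,\dots,e_{2p}$ be the unit vectors of length $2p$. The $2ps'$ points
$(\sigma,\bar\sigma,\overline{e_j})\in\{0,1\}^{4p}$ are shattered by monotone
$s'$-term formulas. Indeed, for each $\sigma$ use the term
$(\sigma,\bar\sigma,y)$, where $y_j=1$ exactly when
$(\sigma,\bar\sigma,\overline{e_j})$ is to be labeled $0$. Now apply part 3 and
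note that $2ps'\ge sn/(8r^2)$.
\end{proof}

For the rest of the section let $r=4^L$, let $d=\VC_r(C)\ge2$, and let
$k=\lfloor d/2\rfloor$. Put $K=[k]$ and regard $K\times\{0,1\}$ as a subset of
$[d]$. The random variable $\omega$ consists of a uniform \emph{level}
$t\in\{0,\dots,L-1\}$, a uniform set $I\subseteq[r]$ of size $2^t$, and
independent uniform elements $u_j\in K$ for $j\in I$. Define
\[
K_\omega=\{u_j:j\in I\},\qquad
x(\omega,z)=x_B\quad\text{where } B(j)=(u_j,z_{u_j})\text{ for } j\in I \; .
\]
Condition (H1) is immediate. Condition (H2) is (P2) with
$S=\{(u,z_u):u\in K\}$. This defines the distributions $P_z$.

\begin{lemma}[Small cover]
\label{lemma:pool-cover}
Under each $P_z$, the class $C$ has an $\frac\epsilon2$-cover of size at most
$(L+1)^2$.
\end{lemma}

\begin{proof}
Fix $c\in C$ and $b\in\{0,1\}$. Let $q_t$ be the probability that
$c(x(\omega,z^b))=0$ at level $t$. The same definition makes sense for $t=L$. A
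random half of a pool of level $t+1$ is distributed as a pool of level $t$, so
$q_{t+1}\le q_t$ by (P1).

Two independent pools of level $t$ have disjoint domains with probability at
least $1-4^t/r$. Given this event, their union is distributed as a pool of level
$t+1$. If $c$ vanishes on the union, it vanishes on both pools. Thus
$q_t^2\ge(1-4^t/r)q_{t+1}\ge q_{t+1}-4^t/r$, and
\[
\sum_{t=0}^{L-1}\min\{q_t,1-q_t\}
\le2\sum_{t=0}^{L-1}(q_t-q_t^2)
\le2\sum_{t=0}^{L-1}\left(q_t-q_{t+1}+\frac{4^t}{r}\right)\le\frac83 \; .
\]
Let $\tau_b(c)\in\{0,\dots,L\}$ be the number of levels $t<L$ with $q_t>\frac12$.
Then $c(x(\omega,z^b))$ equals the indicator of $t\ge\tau_b(c)$, except with
probability at most $8/(3L)$. Two concepts with the same pair $(\tau_0,\tau_1)$
are therefore within distance $16/(3L)\le\epsilon/2$. Keep one concept for each
pair that occurs.
\end{proof}

Theorem~\ref{theorem:benedek-itai} turns this into a bound that does not involve
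$C$.

\begin{corollary}[Learning with knowledge of the distribution]
\label{corollary:pool-known}
For every $z$,
\[
m^*(C,P_z,\epsilon,\delta)\le
\left\lceil\frac{48}{\epsilon}\ln\frac{(L+1)^2}{\delta}\right\rceil .
\]
\end{corollary}

\begin{theorem}[Learning without knowledge of the distribution]
\label{theorem:pool}
Let $C$ be any class with $d=\VC_r(C)\ge2$. For every algorithm, every $m$ and
every $\gamma>0$, there are a distribution $P_z$ and a target in $C$ on which $m$
examples give error at most $\frac12-\gamma$ with probability at most
$(m+1)r/(4\gamma^2d)$. Moreover, $\gap(C)=\Omega(\VC_r(C))$.
\end{theorem}

\begin{proof}
Each $K_\omega$ comes from at most $2^{L-1}$ uniform draws from $K$. Hence
$\kappa\le4^{L-1}/k\le r/d$. Apply Proposition~\ref{proposition:hidden} and
Corollary~\ref{corollary:pool-known}.
\end{proof}

\begin{corollary}
\label{corollary:tight}
The gap is $\Theta(\log n)$ for projections. It is $\Theta(sn)$ for monotone DNF
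formulas with at most $s$ terms, if $r\le s\le2^{n/(4r)}$. It is
$\Theta(\VC(C'))$ for the multiple-instance version of any class $C'$ with
$\VC(C')\ge2$.
\end{corollary}

\begin{proof}
The lower bounds follow from Proposition~\ref{proposition:examples} and
Theorem~\ref{theorem:pool}. For the upper bounds, the three classes have
Vapnik-Chervonenkis dimension at most $\log_2n$, $s(n+1)$ and $O(\VC(C')\log r)$.
The first two estimates come from counting concepts. The third is a consequence
of Sauer's lemma; see~\cite{ST}.
\end{proof}

\section{Monotone functions}
\label{section:monotone}

Since $M_{n'}$ shatters the middle layer of its cube, part 3 of
Proposition~\ref{proposition:examples} gives $\VC_r(M_n)=2^{\Omega(n)}$. This
already separates $O(1)$ labels from $2^{\Omega(n)}$. However, splitting the
variables into $r$ blocks divides the exponent by $r$. In this section we show how
to avoid the loss.

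\begin{theorem}[Separation for monotone functions]
\label{theorem:monotone}
There is $\beta=\beta(\epsilon)$ such that, for all sufficiently large $n$ and
every integer $\ell\ge0$, some family of distributions $P_z$ on $\{0,1\}^n$ has
the following properties.
\begin{enumerate}
\item For every $z$, we have $m^*(M_n,P_z,\epsilon,\delta)=O(n^\ell)$.
\item For every algorithm $A$ there is $z$ with
$m(A,M_n,P_z,\epsilon',\delta)=\Omega\bigl(n^{-\beta}\,2^{\,n-\beta n/(\ell+1+\beta)}\bigr)$.
\end{enumerate}
In particular, $\gap(M_n)\ge2^{\,n-O(\sqrt{n\log n})}$.
\end{theorem}

The plan is to build a partial order $R$ with about $2^k$ elements. Each element
is comparable to only $O(1)$ others, and yet the monotone functions on $R$ have a
small cover. We then place two mutually incomparable copies of $R$ in the cube,
and let the target be the indicator of one copy. Hidden bits make the copies
indistinguishable locally. To keep $n$ close to $k$, we index the elements of $R$
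by $k$-bit strings in such a way that comparable elements differ in few bits.

We start from a sparse graph on $\F^k$. Below, $u$ is uniform in $\F^k$ and $J$ is
an independent uniform member of $\D$.

\begin{lemma}[Sparse graph with short arcs]
\label{lemma:graph}
Let $k\ge2$ and $\ell\ge0$, and put $\rho=4L\ln(4L)\,k/(\ell+1)$ and $D=(24L)^2$.
There are a multiset $\D$ of $8(k+1)L^2$ vectors in $\F^k$, each of weight at most
$\rho$, and a directed graph $G$ on $\F^k$ (loops allowed) such that:
\begin{itemize}
\item[(a)] $|\Exp(-1)^{\langle y,J\rangle}|\le1/L$ for all $y\in\F^k$ with
$|y|>\ell$.
\item[(b)] All in-degrees and out-degrees of $G$ are at most $D$, and the
endpoints of each arc differ by a member of $\D$.
\item[(c)] If $f,g:\F^k\to\{0,1\}$ satisfy $f(u_1)\le g(u_2)$ for every arc
$(u_1,u_2)$, then $\Pr[f(u)>g(u+J)]\le1/L$.
\end{itemize}
\end{lemma}

The proof is by random sampling and is given in Appendix~\ref{section:graph}.

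Let $R=[L]\times\F^k$, with the order $\preceq$ generated by
$(t,u_1)\prec(t+1,u_2)$ for all $t<L$ and all arcs $(u_1,u_2)$. For $v=(t,u)$ we
call $t$ the \emph{level} of $v$ and write $\vec v=u$. Put $\Delta=D^L$. At most
$\Delta$ elements lie below a given element, itself included, and at most $\Delta$
lie above it.

\begin{lemma}[Two incomparable copies]
\label{lemma:copies}
There is $\beta=\beta(\epsilon)\ge1$ such that, if
$n\ge k+\beta\left(\frac{k}{\ell+1}+\log_2k\right)$, one can choose points
$x(v,z)\in\{0,1\}^n$ for $v\in R$ and $z\in\{0,1\}^R$ with these properties:
\begin{itemize}
\item[(i)] $x(v,z)$ depends on $z$ only through the bits $z_w$ with $w\preceq v$.
\item[(ii)] $v\preceq v'$ implies $x(v,z)\le x(v',z)$.
\item[(iii)] $x(v,z)\not\le x(v',\bar z)$ for all $v,v'\in R$.
\end{itemize}
\end{lemma}

\begin{proof}
Call two elements \emph{neighbors} if they have a common upper bound. An element
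has at most $\Delta^2$ neighbors, itself included. Color $R$ greedily with
$\Delta^2$ colors so that distinct neighbors get distinct colors. The elements
below any $v$ then have distinct colors.

Each neighbor of $w$ is joined to $w$ by a path of at most $2L$ steps, first up
and then down, and each step adds a member of $\D$. Fix one such path for each
neighbor, and let $Z(w)\subseteq[k]$ be the union of the supports of the added
vectors. Thus $Z(w)$ is a union of at most $\lambda=2L\Delta^2$ members of $\D$,
and the vector of every neighbor of $w$ agrees with $\vec w$ outside $Z(w)$.
Define
\[
\name(w)=\bigl(\text{level of }w,\ |\vec w|,\ Z(w),\
\text{restriction of $\vec w$ to $Z(w)$}\bigr) \; .
\]
There are at most $L(k+1)(|\D|+1)^\lambda2^{\lambda\rho}$ possible names. We encode
them as distinct strings of a common length $a=O(k/(\ell+1)+\log k)$.

Let $\phi(v)=\bigvee_{w\preceq v}\vec w\in\{0,1\}^k$. We claim that, for all
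$v,v',w\in R$,
\begin{equation}
\label{equation:names}
w\preceq v',\quad \vec v\le\phi(v'),\quad \name(v)=\name(w)
\qquad\Longrightarrow\qquad v=w \; .
\end{equation}
All elements below $v'$ are neighbors of $w$, so $\phi(v')$ agrees with $\vec w$
outside $Z(w)$. Hence $\vec v\le\vec w$ outside $Z(w)$. On $Z(w)=Z(v)$ the two
vectors are equal because the names are. So $\vec v\le\vec w$. The weights and the
levels are also equal, which proves \eqref{equation:names}.

The point $x(v,z)$ consists of $\phi(v)$, followed by one block of $2(a+1)$ bits
for each color, followed by zeros. If some $w\preceq v$ has color $j$, then block
$j$ is
\[
(\sigma,\bar\sigma),\qquad\text{where }\sigma=(\name(w),z_w)\in\{0,1\}^{a+1} \; .
\]
Otherwise block $j$ is zero. This takes $k+2\Delta^2(a+1)$ bits, which is at most
$n$ for a suitable $\beta$.

Property (i) holds by construction. If $v\preceq v'$, then $\phi(v)\le\phi(v')$,
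and every non-zero block of $x(v,z)$ is the same in $x(v',z)$. This gives (ii).

For (iii), suppose that $x(v,z)\le x(v',\bar z)$. Then
$\vec v\le\phi(v)\le\phi(v')$. Let $j$ be the color of $v$. Block $j$ of $x(v,z)$
is non-zero, so block $j$ of $x(v',\bar z)$ is non-zero too, and it comes from
some $w\preceq v'$. Both blocks have weight $a+1$, so they are equal. That is,
$\name(v)=\name(w)$ and $z_v=1-z_w$. But \eqref{equation:names} gives $v=w$, a
contradiction.
\end{proof}

Take $K=R$, let $\omega=v$ be uniform in $R$, and let $K_v=\{w:w\preceq v\}$.
Property (i) is (H1). By (iii), the monotone function $c_z$ generated by
$\{x(v,z):v\in R\}$ satisfies (H2). This defines the distributions $P_z$. Let
$\Phi=\sum_{i\le\ell}\binom ki$, and note that $\Phi\le(k+1)^\ell$.

\begin{lemma}[Small cover]
\label{lemma:monotone-cover}
Under each $P_z$, the class $M_n$ has an $\frac\epsilon2$-cover of size at most
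$(3L)^{2L\Phi}$.
\end{lemma}

\begin{proof}
Fix $c\in M_n$ and $b\in\{0,1\}$. For $t\in[L]$ let $f_t(u)=c(x((t,u),z^b))$, and
let $f_{L+1}\equiv1$. By (ii), $f_t(u_1)\le f_{t+1}(u_2)$ for every arc
$(u_1,u_2)$. Define the operator $Q$ by $(Qf)(u)=\Exp_Jf(u+J)$. Norms are taken
with respect to the uniform distribution on $\F^k$. By
Lemma~\ref{lemma:graph}(c),
\begin{align*}
\|f_t-Qf_{t+1}\|_1
&\le\Exp|f_t(u)-f_{t+1}(u+J)|\\
&=2\Pr[f_t(u)>f_{t+1}(u+J)]+\Exp f_{t+1}-\Exp f_t
\;\le\;\frac2L+\Exp f_{t+1}-\Exp f_t \; .
\end{align*}
Summing over $t\in[L]$ gives $\sum_t\|f_t-Qf_{t+1}\|_1\le3$.

The characters $u\mapsto(-1)^{\langle y,u\rangle}$ are orthonormal eigenfunctions
of $Q$, with eigenvalues $\Exp(-1)^{\langle y,J\rangle}$. Let $W$ be the span of
the $\Phi$ characters with $|y|\le\ell$. By Lemma~\ref{lemma:graph}(a), the
function $Qf_{t+1}$ is within $1/L$, in the norm $\|\cdot\|_2$, of its projection
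onto $W$. The projection lies in the unit ball of $W$. By comparing volumes, this
ball has a $\frac1L$-net of size at most $(1+2L)^\Phi\le(3L)^\Phi$. Fix such a net.
It contains points $g_1,\dots,g_L$ with
\[
\frac1L\sum_{t=1}^L\|f_t-g_t\|_1\le\frac3L+\frac1L+\frac1L=\frac5L \; .
\]
Doing this for both values of $b$ assigns to $c$ a sequence of $2L$ net points. Two
concepts with the same sequence are within distance $10/L\le\epsilon/2$ under
$P_z$. Keep one concept for each sequence that occurs.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem:monotone}]
Take $\beta$ from Lemma~\ref{lemma:copies}, and let
\[
k=\left\lfloor(n-\beta\log_2n)\,\frac{\ell+1}{\ell+1+\beta}\right\rfloor .
\]
For all large $n$, uniformly in $\ell$, we have $2\le k<n$, and the hypothesis of
Lemma~\ref{lemma:copies} holds. Lemma~\ref{lemma:monotone-cover} and
Theorem~\ref{theorem:benedek-itai} give $m^*=O(\Phi)=O(n^\ell)$, which is part 1.

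For a fixed $v$, at most $\Delta^2$ elements $v'$ have a common lower bound with
$v$. So the overlap is $\kappa\le\Delta^22^{-k}$, and
Proposition~\ref{proposition:hidden} gives a lower bound of $\Omega(2^k)$. Part 2
follows because $2^k\ge\frac12n^{-\beta}2^{\,n-\beta n/(\ell+1+\beta)}$.

Finally, let $\ell=\lceil\sqrt{n/\log_2n}\rceil$. Then both $\ell\log_2n$ and
$n/\ell$ are $O(\sqrt{n\log n})$, and the ratio of the bounds in parts 2 and 1 is
$2^{\,n-O(\sqrt{n\log n})}$.
\end{proof}

\section{Upper bound for monotone functions}
\label{section:upper}

We now show that the trade-off in Theorem~\ref{theorem:monotone} cannot be much
improved. If a distribution makes $M_n$ easy for an informed algorithm, then every
monotone function is close to a DNF with far fewer than $2^n$ terms. An uninformed
algorithm can search among those formulas.

\begin{lemma}[Approximation by a DNF]
\label{lemma:dnf}
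Let $p,q\ge1$ be integers with $16pq\le n$, and let $\delta\le\frac12$. Suppose that
$m=m^*(M_n,P,\epsilon,\delta)\le\epsilon^2e^{q/16}/8$. Then for every $c\in M_n$
there is a monotone DNF $h$ with at most $(n+2)2^{n-p}$ terms such that
$d_P(c,h)\le18\epsilon$.
\end{lemma}

The idea is that a few terms cover all points lying $p$ or more steps above a
positive point. Among the remaining positive points, comparable pairs have nearly
equal weights. We cut a constant fraction of their mass into many incomparable
cells. The labels of these cells are unconstrained, so the cells must have small
total mass.

\begin{proof}
\emph{The formula.} Call $x$ \emph{deep} if some $y\le x$ has $c(y)=1$ and
$|x|-|y|\ge p$. At least $2^p$ positive points lie below a deep point. Draw
$n2^{n-p}$ independent uniform points of the cube. For a given deep $x$, they miss
all positive points below $x$ with probability at most $e^{-n}$. Since
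$2^ne^{-n}<1$, there is a set $Y$ of at most $n2^{n-p}$ positive points with a
member below every deep point.

Add to $Y$ all positive points with $P(x)>2^{p-n}$. There are at most $2^{n-p}$ of
them. Add also all positive points of weight less than $n/4$. By Hoeffding's bound
there are at most $2^ne^{-n/8}\le2^{n-p}$ of those. Let $h$ be generated by $Y$.
Then $h\le c$, and we have to bound the mass of $U=\{x:c(x)=1,\ h(x)=0\}$. Every
$x\in U$ has $|x|\ge n/4$ and $P(x)\le2^{p-n}$, and is not deep. In particular, the
weights of two comparable points of $U$ differ by less than $p$.

\emph{Incomparable cells.} For $j\ge0$ let $w_j=\lceil n/4\rceil+jp$, and define
the \emph{window} $U_j=\{x\in U:w_j\le|x|<w_j+p\}$. Keep the non-empty windows with
even $j$, or those with odd $j$, so that the kept mass is at least $P(U)/2$. Points
in different kept windows are incomparable.

For each kept $j$ and each $S\subseteq[n]$ of size $q$, let $N_{j,S}$ be an
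independent Poisson variable with mean $1/\binom{w_j}{q}$. Define the \emph{cell}
\[
U_{j,S}=\{x\in U_j:\ S\subseteq x,\ N_{j,S}=1,\
N_{j,S'}=0\text{ for all other }S'\subseteq x\text{ of size }q\} \; .
\]
The cells are disjoint, and points in different cells are incomparable. Indeed, if
$x\in U_{j,S}$, $x'\in U_{j,S'}$ and $x\le x'$, then $S\subseteq x'$ and
$N_{j,S}=1$, so $S=S'$. Put
\[
\alpha=\sum_{j,S}P(U_{j,S}),\qquad V=\sum_{j,S}P(U_{j,S})^2 \; .
\]

A point $x$ of a kept window $U_j$ lies in a cell with probability $\mu e^{-\mu}$,
where $\mu=\binom{|x|}{q}/\binom{w_j}{q}$. Since $w_j-q\ge3n/16$,
\[
1\le\mu\le\left(1+\frac{p}{w_j-q}\right)^q\le e^{16pq/(3n)}\le e^{1/3}<1.4 \; .
\]
Hence $\mu e^{-\mu}\ge1.4e^{-1.4}>1/3$, and
\begin{equation}
\label{equation:alpha}
\Exp\alpha\ge P(U)/6 \; .
\end{equation}

Next, $V$ is the probability that two independent draws $x,x'$ from $P$ fall in
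the same cell. For a fixed $x$, the points of $U$ at Hamming distance less than
$n/4$ from $x$ have mass at most
$2^ne^{-n/8}\cdot2^{p-n}\le e^{-n/16}\le e^{-q/16}$. If $x,x'\in U_j$ are at
distance at least $n/4$, then
\[
|x\wedge x'|\le w_j+p-\frac n8\le w_j-\frac n{16}\le\frac{15}{16}w_j \; .
\]
Such points share a cell only if $N_{j,S}\ge1$ for some $S\subseteq x\wedge x'$.
This has probability at most
$\binom{|x\wedge x'|}{q}/\binom{w_j}{q}\le(15/16)^q\le e^{-q/16}$. Therefore
\begin{equation}
\label{equation:V}
\Exp V\le2e^{-q/16} \; .
\end{equation}

\emph{The cells have small mass.} Fix any outcome of the Poisson variables. We
claim that
\begin{equation}
\label{equation:cells}
\alpha\le2\epsilon+\sqrt{2(m+1)V} \; .
\end{equation}
We may assume $\alpha>2\epsilon$. Give each cell an independent uniform bit, and
let $f\in M_n$ be generated by the union of the cells whose bit is $1$. By
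incomparability, $f$ equals the chosen bit on each cell. For a fixed function $g$,
the mass of the points in cells at which $g\ne f$ is a sum of independent
variables, one for each cell, with ranges $[0,P(U_{j,S})]$. The sum has mean
$\alpha/2$. By Hoeffding's bound,
\[
\Pr[d_P(f,g)\le\epsilon]\le\exp\left(-\frac{(\alpha-2\epsilon)^2}{2V}\right).
\]
Some algorithm learns $f$ to error $\epsilon$ from $m$ examples with probability
at least $1/2$. The $m$ unlabeled points are independent of $f$, and once they are
fixed the algorithm has at most $2^m$ possible outputs. So
$\frac12\le2^m\exp(-(\alpha-2\epsilon)^2/(2V))$, which implies
\eqref{equation:cells}.

Take expectations in \eqref{equation:cells}, and use \eqref{equation:alpha},
\eqref{equation:V} and Jensen's inequality. Since $m\ge1$,
\[
\frac{P(U)}6\le2\epsilon+\sqrt{4(m+1)e^{-q/16}}
\le2\epsilon+\sqrt{8me^{-q/16}}\le3\epsilon \; . \qedhere
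\]
\end{proof}

\begin{theorem}[Limit of the separation]
\label{theorem:upper}
Suppose that $\epsilon'\ge20\epsilon$ and $\delta\le\frac12$.
\begin{enumerate}
\item For every $m\ge1$ there is one algorithm $A$ such that
\[
m(A,M_n,P,\epsilon',\delta)=O\bigl(n^2\,2^{\,n-\Omega(n/\log(m+1))}\bigr)
\]
for all $P$ with $m^*(M_n,P,\epsilon,\delta)\le m$.
\item $\gap(M_n)\le2^{\,n-\Omega(\sqrt n)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $p,q\ge1$ with $16pq\le n$. Let $H$ be the set of monotone DNF formulas with at
most $(n+2)2^{n-p}$ terms, so that $\ln|H|\le(n+2)^22^{n-p}$. Put
\[
m_0=\left\lceil\frac{(n+2)^22^{n-p}+\ln(2/\delta)}{2\epsilon^2}\right\rceil,
\qquad
m_1=\left\lceil\frac{2^n+\ln(1/\delta)}{\epsilon}\right\rceil .
\]
On fewer than $m_1$ examples, $A$ outputs a member of $H$ with least empirical
error. On $m_1$ or more examples, it outputs any function consistent with the
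sample.

In the second case the error exceeds $\epsilon$ with probability at most
$2^{2^n}e^{-\epsilon m_1}\le\delta$. So $m(A,M_n,P,\epsilon',\delta)\le m_1$ for
every $P$.

Call $P$ \emph{easy} if $m^*(M_n,P,\epsilon,\delta)\le\epsilon^2e^{q/16}/8$. With
at least $m_0$ examples, Hoeffding's bound and a union bound show that, with
probability at least $1-\delta$, every empirical error in $H$ is within $\epsilon$
of the true error. If $P$ is easy, Lemma~\ref{lemma:dnf} then bounds the error of
the minimizer by $20\epsilon$. So $m(A,M_n,P,\epsilon',\delta)\le m_0$ for every
easy $P$.

For part 1, take $q=\lceil16\ln(8m/\epsilon^2)\rceil$ and
$p=\lfloor n/(16q)\rfloor$. If $p=0$, the consistent algorithm and the bound $m_1$
suffice. For part 2, take $p=q=\lfloor\sqrt n/4\rfloor$. The ratio in the
definition of the gap is at most $m_0$ when $P$ is easy, and at most
$8m_1e^{-q/16}/\epsilon^2$ otherwise. Both numbers are $2^{\,n-\Omega(\sqrt n)}$.
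\end{proof}

\section{Conclusion and open problems}
\label{section:conclusions}

Knowing the distribution saves a factor $\Theta(\log n)$ in labels for
projections~\cite{GPS}. We have shown that it saves a factor
$2^{\,n-\widetilde\Theta(\sqrt n)}$ for monotone functions, and a factor
$\Omega(\VC_r(C))$ for every class $C$. Three questions remain.

First, the second-order terms in \eqref{equation:main} differ by a factor
$\sqrt{\log n}$. It comes from the number of low-degree characters in
Lemma~\ref{lemma:monotone-cover}. We do not know which of the two bounds is closer
to the truth.

Second, our constants $r$ and $\beta$ grow at least exponentially in $1/\epsilon$.
When the informed algorithm has $O(1)$ labels, Theorems~\ref{theorem:monotone}
and~\ref{theorem:upper} place the uninformed sample complexity of $M_n$ between
$2^{\Omega(n)}$ and $2^{(1-\Omega(1))n}$. How does the exponent depend on
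$\epsilon$?

Finally, the pooling dimension does not determine the gap. For $\epsilon<1/40$,
Corollary~\ref{corollary:pool-known} and Theorems~\ref{theorem:pool}
and~\ref{theorem:upper} imply $\VC_r(M_n)\le2^{(1-\Omega(1))n}$, which is
exponentially smaller than $\gap(M_n)$. Is there a combinatorial parameter that
captures both of our constructions and also bounds the gap from above?

\appendix
\section{A sparse graph with short arcs}
\label{section:graph}

\begin{proof}[Proof of Lemma~\ref{lemma:graph}]
We first choose $\D$. Define $\theta$ by $1-2\theta=(4L)^{-1/(\ell+1)}$, so that
$\theta\le\ln(4L)/(2(\ell+1))$. Let $J_0\in\F^k$ have independent coordinates, each
equal to $1$ with probability $\theta$. For $|y|>\ell$,
\[
0\le\Exp(-1)^{\langle y,J_0\rangle}=(1-2\theta)^{|y|}\le\frac1{4L} \; .
\]
By Markov's inequality, $\Pr[|J_0|>\rho]\le\theta k/\rho\le1/(8L)$. Let $J_1=J_0$ if
$|J_0|\le\rho$, and let $J_1=0$ otherwise. Then
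$|\Exp(-1)^{\langle y,J_1\rangle}|\le1/(2L)$ for $|y|>\ell$.

Let $\D$ consist of $8(k+1)L^2$ independent copies of $J_1$. For a fixed $y$,
Hoeffding's bound shows that the average of $(-1)^{\langle y,J\rangle}$ over $\D$
deviates from its mean by more than $1/(2L)$ with probability at most
$2e^{-(k+1)}$. Since $2^{k+1}e^{-(k+1)}<1$, some choice of $\D$ satisfies (a). Fix
it.

We next choose $G$. Let $N=2^k$. From each vertex $u$ draw $24L$ arcs $(u,u+J)$,
with all the vectors $J$ independent and uniform in $\D$. Arcs are counted with
multiplicity. Call a pair $f,g:\F^k\to\{0,1\}$ \emph{bad} if
$\Pr[f(u)>g(u+J)]>1/L$, and say that an arc $(u_1,u_2)$ \emph{exposes} the pair if
$f(u_1)>g(u_2)$. The number of arcs that expose a given bad pair is a sum of
independent indicators with mean greater than $24N$. By Chernoff's bound, it is at
most $12N$ with probability at most $e^{-3N}$. There are $4^N$ pairs, and
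$4^Ne^{-3N}\le1/4$. So with probability at least $3/4$, every bad pair is exposed
by more than $12N$ arcs.

Now delete every arc whose head has in-degree greater than $D=(24L)^2$. Each vertex
has expected in-degree $24L$. Given the head of an arc, the expected number of
other arcs with that head is thus at most $24L$, and by Markov's inequality the arc
is deleted with probability at most $24L/D=1/(24L)$. The expected number of deleted
arcs is at most $N$. So with probability at least $11/12$, at most $12N$ arcs are
deleted.

Some outcome has both properties. The remaining graph satisfies (b). Every bad pair
is still exposed by one of its arcs, which is (c).
\end{proof}

\end{document}
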